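# THE GAUSS-NEWTON LIMIT MAP AND ITS INVARIANT FOLIATION NEAR NONDEGENERATE SINGULAR ZEROS

Claude

*Autonomous unpublished manuscript*

Key Words: Gauss-Newton method, singular zeros, simple bifurcation, Hölder continuity, invariant foliations.

AMS subject classification: 65H10, 65P30, 37D10.

## ABSTRACT

Near a regular zero of an underdetermined system, the limit of the Gauss-Newton method is known to depend smoothly on the starting point, and its fibers form an invariant foliation. We extend this theory to singular zeros with a nondegenerate leading term. On cones which omit an arbitrarily small fraction of all directions, the method converges locally and its limit is Hölder continuous. For a single equation this holds in a full neighborhood. At zeros of corank one with a nonsingular indefinite reduced Hessian, the smooth foliation persists on an open set of density one, but the limit map is never Lipschitz. At a simple bifurcation point of a $C^3$-system we determine the foliation completely in a cone around the null space of the Jacobian. There the best Hölder exponent is $\ln 2/\ln(2+\cot^2(\omega/2))$, where $\omega\le\pi/2$ is the angle between the branches.

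## 1. INTRODUCTION

Let $F\in C^{k+1}(\mathbb R^{m+p},\mathbb R^m)$, $k\ge1$. We are concerned with the system

$$F(v)=0 \tag{1.1}$$

and with the *Gauss-Newton method*

$$v_{n+1}=T(v_n),\qquad T(v)=v-F'(v)^+F(v), \tag{1.2}$$

where $^+$ stands for the Moore-Penrose inverse. We say that the Gauss-Newton sequence *exists* if every $F'(v_n)$ has rank $m$, and we write $T_\infty(v_0)$ for its limit. A zero of $F$ is *regular* if the Jacobian there has rank $m$, and *singular* otherwise. For every zero $y$ we put $T_\infty(y)=y$.

Beyn [3] proved that $T_\infty$ is of class $C^k$ near a regular zero. He also showed that its fibers are invariant $m$-dimensional $C^k$-manifolds which meet the solution manifold orthogonally. The map $T_\infty$ has since been used as a retraction [1, 14]. The iteration has been studied for analytic systems of constant rank [5] and, with a truncated Jacobian, for other smooth manifolds of zeros [13]. Smooth limit maps have recently been obtained for alternating projections and related iterations [4, 15]. In all these settings the limits form a smooth manifold which attracts uniformly in the normal directions.

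This structure is lost where solution branches meet, and the behavior near such points, in particular near simple bifurcation points, is left open in [3]. For square systems there is a theory of Newton's method at singular zeros, see Reddien [10], Griewank [6], and Izmailov, Kurennoy and Solodov [7]. It provides starlike domains from which the iterates tend to the singular zero itself. Near a bifurcation point, convergence is known in small cones around the branches (see [2, 8]), and a method for degenerate underdetermined systems based on factor operators is proposed in [12]. We know of no earlier result on the continuity of $T_\infty$, or on its fibers, in the region between the branches.

We show in Section 2 that, at a singular zero of any corank whose leading term satisfies the nondegeneracy condition (2.1), the unmodified method (1.2) converges at a uniform linear rate. The map $T_\infty$ is Hölder continuous, and it is $C^k$ off the fiber of the singular zero. These statements hold near the zero in every closed cone which avoids a fixed algebraic set of directions. If $m=1$, no direction has to be avoided.

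Section 3 treats zeros of corank one with a nonsingular indefinite reduced Hessian, for arbitrary $m$ and $p$. Here the conclusions of [3] hold on an open set of density one. Thus, in contrast to the square case, most starting points do not lead to the singular zero.

In Section 4 we assume in addition $p=1$ and $F\in C^3$. In a cone around the null space, the fiber of the bifurcation point then consists of four invariant hypersurfaces. They separate the basins of the four half-branches, and each basin is smoothly foliated. The best Hölder exponent of $T_\infty$ depends only on the angle $\omega\in(0,\pi/2]$ between the branches:

$$\beta=\frac{\ln 2}{\ln\left(2+\cot^2(\omega/2)\right)}\le\frac{\ln2}{\ln3}. \tag{1.3}$$

## 2. HÖLDER CONTINUITY OF THE OPERATOR $T_\infty$

We start from the result for the regular case.

**Theorem 2.1** (Beyn [3]): Every regular zero has an open neighborhood $V$ such that the Gauss-Newton sequence of each $v\in V$ exists and converges quadratically to a regular zero. The map $T_\infty$ is $C^k$ on $V$, and at a zero $y\in V$ its derivative is the orthogonal projector onto $\ker F'(y)$.

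From now on $0$ is a singular zero of corank $c=m-\operatorname{rank}F'(0)\ge1$. Norms are Euclidean unless stated otherwise, $C$ is a generic constant, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. Let $P$ be the orthogonal projector onto $N=\ker F'(0)$, and write $v=x+z$ with $x\in N$, $z\in N^\perp$. Let $Y$ be the orthogonal complement of the range of $F'(0)$, and let $f$ be the orthogonal projection of $F$ onto $Y$.

We call $0$ *nondegenerate of order* $d$, where $2\le d\le k+1$, if the derivatives of $f$ of order less than $d$ vanish at $0$, and if the Taylor term $h(v)=f^{(d)}(0)v^d/d!$ has a restriction $H=h|_N$ which satisfies

$$H'(x):N\to Y\ \text{ is onto for all }x\in N\setminus\{0\}. \tag{2.1}$$

For $c=1$, Euler's identity shows that (2.1) has to be checked only at the zeros of $H$. For $c=1$, $d=2$ the whole assumption says that $H(x)=\langle Ax,x\rangle$ with $A$ symmetric and nonsingular. We then speak of a *Morse point*. A Morse point with $p=1$ and indefinite $A$ is a *simple bifurcation point*.

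At points of full rank, $T$ does not change if $F$ is multiplied by an invertible matrix. We may therefore replace $F$ by $(G,f)$, where $G=F'(0)^+F$ takes values in $N^\perp$ and $G'(0)v=z$. Introduce the scaled systems

$$F_\rho(u)=\left(\rho^{-1}G(\rho u),\,\rho^{-d}f(\rho u)\right)\quad(\rho>0),\qquad F_0(x+z)=(z,\,h(x+z)),$$

and let $S_\rho$ be the Gauss-Newton operator of $F_\rho$. At points of full rank,

$$S_\rho(u)=\rho^{-1}T(\rho u)\qquad(\rho>0).$$

The operator $S_0$ is rational and positively homogeneous of degree one. Its values lie in $N$, because the first block of $F_0$ is linear.

By (2.1), $F_0'(x)$ has rank $m$ for $x\in N\setminus\{0\}$. Euler's identity gives

$$S_0(x)=x-H'(x)^+H(x)=x-\tfrac1d\,H'(x)^+H'(x)\,x .$$

Since $H'(x)^+H'(x)$ is an orthogonal projector, it follows that

$$|S_0(x)|^2=|x|^2-(2d-1)\,|S_0(x)-x|^2,\qquad |S_0(x)|\ge|x|/2. \tag{2.2}$$

For $c=1$ this is the computation familiar from Polyak's step size [9]. Consequently the open cone

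$$\Omega=\{u:\ \operatorname{rank}F_0'(u)=m,\ S_0(u)\ne0\}$$

contains $N\setminus\{0\}$ and is mapped into itself by $S_0$. Its complement is the zero set of a nonzero polynomial, so it has measure zero. If $F'(0)=0$, and in particular if $m=1$, then $\Omega=\mathbb R^{m+p}\setminus\{0\}$.

For compact $K\subset\Omega$ and $\theta,r>0$ we put

$$K_r=\{\rho u:\ u\in K,\ 0<\rho<r\},\qquad D(\theta,r)=\{x+z:\ 0<|x|<r,\ |z|<\theta|x|\}.$$

The extension of Theorem 2.1 reads as follows.

**Theorem 2.2:** Let $0$ be a nondegenerate singular zero of $F\in C^{k+1}$. There are $q,\alpha\in(0,1)$ such that, for each compact $K\subset\Omega$, the following holds with suitable $r,C>0$.

(i) For $v\in K_r$ the Gauss-Newton sequence exists and converges to a zero $T_\infty(v)$, and

$$|T^n(v)-T_\infty(v)|\le Cq^n|v|,\qquad n\ge0. \tag{2.3}$$

(ii) If $v\in K_r$ and $T_\infty(v)\neq0$, then $T_\infty(v)$ is a regular zero, the convergence is quadratic, and $T_\infty$ is $C^k$ near $v$.

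(iii) For $v,w\in K_r\cup\{0\}$,

$$|T_\infty(v)-T_\infty(w)|\le C\max(|v|,|w|)^{1-\alpha}\,|v-w|^\alpha. \tag{2.4}$$

We prepare the proof with two observations. First, $F_\rho\to F_0$ in $C^2$ on bounded sets as $\rho\to0$, by Taylor's theorem. Hence $F_\rho'$ has rank $m$ on a given compact subset of $\Omega$ for small $\rho$, and

$$S_\rho\to S_0\quad\text{in }C^1\text{ on compact subsets of }\Omega. \tag{2.5}$$

Second, for compact $K\subset\Omega$ and small $r$,

$$T\text{ is Lipschitz on }K_r\cup\{0\}. \tag{2.6}$$

To see this, choose $\eta>0$ such that the closed $\eta$-neighborhood of $K$ lies in $\Omega$. Let $v=\rho u$ and $w=\rho'u'$ with $u,u'\in K$ and $0\le\rho'\le\rho$. If $|v-w|\le\eta\rho$, apply the mean value theorem to $S_\rho$ on the segment from $u$ to $w/\rho$. Otherwise $|T(v)|+|T(w)|\le C\rho\le C|v-w|/\eta$.

Let $\Sigma$ be the unit sphere of $N$, and let $U_\delta$ be its closed $\delta$-neighborhood in $\mathbb R^{m+p}$. Fix $0<\delta\le1/8$ with $U_{4\delta}\subset\Omega$. Let $L$ bound $|F_\rho'(u)^+|$ and $|F_\rho''(u)|$ on $U_{4\delta}$ for all small $\rho\ge0$, and set

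$$\varepsilon=\min(\delta,L^{-2}),\qquad q=\sqrt{1-2\varepsilon^2}\in(\tfrac12,1).$$

The next lemma shows that each step either brings the iterate closer to the origin by a fixed factor or starts the quadratic phase.

**Lemma 2.3:** There are $\theta_0\in(0,\delta]$ and $r_0>0$ such that the following holds for $0\le\rho<r_0$ and $u=e+\zeta$ with $e\in\Sigma$, $\zeta\in N^\perp$, $|\zeta|<\theta_0$.

(a) If $|S_\rho(u)-u|>\varepsilon$, then $|PS_\rho(u)|\le q$ and $|(I-P)S_\rho(u)|<\theta_0|PS_\rho(u)|$.

(b) If $|S_\rho(u)-u|\le\varepsilon$, then the points $u_n=S_\rho^n(u)$ stay in $U_{3\delta}$ and converge to a regular zero $u_\infty$ of $F_\rho$, with $|u_n-u_\infty|\le2^{-n}$.

**Proof:** By (2.2), (2.5) and $(I-P)S_0=0$, we can choose first $\theta_0$ and then $r_0$ such that

$$|PS_\rho(u)|\ge\tfrac13,\qquad |(I-P)S_\rho(u)|<\tfrac13\theta_0,\qquad |PS_\rho(u)|^2\le1+\varepsilon^2-3|S_\rho(u)-u|^2 .$$

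This gives (a).

Part (b) is the usual Newton-Kantorovich argument. The closed ball of radius $2\varepsilon$ about $u$ lies in $U_{3\delta}$. Put $s_n=|u_{n+1}-u_n|$. As long as the iterates are in this ball, $|F_\rho(u_{n+1})|\le Ls_n^2/2$, and hence $s_{n+1}\le L^2s_n^2/2$. Induction gives $s_n\le2^{-n}\varepsilon$, so the iterates never leave the ball, and the assertion follows. ∎

**Proof (Theorem 2.2):** Decrease $r_0$ so that, by (2.6), $T$ has a Lipschitz constant $L_1>1$ on $(U_{3\delta})_{r_0}\cup\{0\}$.

We first take $v\in D^*:=D(\theta_0,r_0)$ and apply Lemma 2.3 successively with $\rho=|Pv_n|$, $u=v_n/\rho$. Let $s\le\infty$ be the first index at which case (b) occurs. For $n\le s$ we have $v_n\in D^*$, $|Pv_n|\le q^n|v|$ and $|v_n|\le2q^n|v|$. If $s=\infty$, the limit is $0$. If $s<\infty$, the limit is a regular zero of norm at most $2q^s|v|$, and

$$|v_n-T_\infty(v)|\le2^{s-n}q^s|v|\qquad(n\ge s).$$

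In both cases (2.3) holds with $C=4$, and all iterates lie in $(U_{3\delta})_{r_0}$. If the limit is regular, some $v_n$ lies in the neighborhood provided by Theorem 2.1. Since $T^n$ is $C^k$ near $v$ and $T_\infty=T_\infty\circ T^n$, we obtain (ii).

For (iii) we use the standard device of balancing convergence against the growth of Lipschitz constants. Let $v\ne w$ belong to $D^*\cup\{0\}$, and put $R=\max(|v|,|w|)$ and $\tau=|v-w|/(2R)\le1$. For every $n$,

$$|T_\infty(v)-T_\infty(w)|\le2RL_1^n\tau+8Rq^n .$$

Define $\alpha\in(0,1)$ by $(q/L_1)^\alpha=q$, and take the largest $n\ge0$ with $\tau\le(q/L_1)^n$. Then $L_1^n\tau\le q^n<\tau^\alpha/q$, which proves (2.4).

Finally, let $K\subset\Omega$ be compact. Then $S_0(K)$ is a compact subset of $N\setminus\{0\}$. By (2.5), for any given $\theta,r'>0$,

$$T(K_r)\subset D(\theta,r')\qquad\text{if }r\text{ is small.} \tag{2.7}$$

Together with (2.6) and $T(0)=0$, this transfers (i)–(iii) from $D^*$ to $K_r$. ∎

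Theorem 2.2 applies to $F_0$ as well. By homogeneity, $\Psi_0=\lim_n S_0^n$ exists and is continuous on all of $\Omega$. It is positively homogeneous of degree one, and its values are zeros of $H$. We compare it with

$$\Psi_\rho(u)=\lim_{n\to\infty}S_\rho^n(u)=\rho^{-1}T_\infty(\rho u).$$

**Lemma 2.4:** As $\rho\to0$, we have $\Psi_\rho\to\Psi_0$ uniformly on compact subsets of $\Omega$. The convergence is in $C^1$ on compact subsets of the open cone $\Omega^*=\{u\in\Omega:\Psi_0(u)\ne0\}$.

**Proof:** Let $K\subset\Omega$ be compact. For fixed $n$ we have $S_\rho^n\to S_0^n$ in $C^1$ on $K$, by (2.5). By (2.3), $|S_\rho^n-\Psi_\rho|\le Cq^n$ on $K$, uniformly for small $\rho\ge0$. This proves the first assertion.

For the second we use the argument of [3, Lemma 2.3] with constants independent of $\rho$. Let $K\subset\Omega^*$ be a closed ball, and choose $\eta>0$ such that the closed $\eta$-neighborhood of $\Psi_0(K)$ lies in $\Omega$. There is an $n_0$ such that, for $n\ge n_0$, $u\in K$ and small $\rho\geq0$, the points $u_n=S_\rho^n(u)$ and $u_\infty=\Psi_\rho(u)$ lie within distance $\eta$ of $\Psi_0(u)$.

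In this neighborhood $F_\rho$ is uniformly bounded in $C^2$, and $F_\rho'^{\,+}$ is uniformly bounded in $C^1$. From

$$S_\rho'=I-F_\rho'^{\,+}F_\rho'-(F_\rho'^{\,+})'F_\rho$$

we obtain $S_\rho'(u_n)=Q+E_n$, where $Q$ is the orthogonal projector onto $\ker F_\rho'(u_\infty)$ and $|E_n|\le Cq^n$. Hence the matrices $A_n=(S_\rho^n)'(u)$ are uniformly bounded. Since $(Q-I)Q=0$,

$$A_{n+1}-A_n=(Q-I+E_n)(Q+E_{n-1})A_{n-1}=O(q^n).$$

Thus $(S_\rho^n)'\to\Psi_\rho'$ uniformly in $u$ and $\rho$, and we may interchange the limits $n\to\infty$ and $\rho\to0$. ∎

**Remark 2.5:** a. Suppose that $m=1$ and that all singular zeros are nondegenerate, as for any level set of a $C^2$ Morse function. By Theorems 2.1 and 2.2, $T_\infty$ is then a locally Hölder continuous retraction of an open neighborhood of $F^{-1}(0)$ onto $F^{-1}(0)$.

b. For $m>1$ one cannot admit a full neighborhood in general. The system $F=(z,\ x_1^2-x_2^2+z^2)$ has a simple bifurcation point at $0$. The first component of $T(x_1,0,z)$ is $(x_1^2+z^2)/(2x_1)$, which is unbounded in every neighborhood of $0$.

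## 3. INVARIANT MANIFOLDS NEAR A MORSE POINT

Theorem 2.2 does not say how often the limit is regular. We now answer this question for Morse points. If $A$ is definite, then $0$ is an isolated zero and $T_\infty=0$ on $K_r$ for small $r$. We therefore assume that $A$ is indefinite.

Let $\mathcal B$ be the set of all $v$ whose Gauss-Newton sequence exists and converges to a regular zero, and for which $T_\infty'(v)$ has rank $p$. Near any point with a regular limit, $T_\infty$ is a $C^k$-map into the $p$-dimensional manifold of regular zeros. Hence $\mathcal B$ is open, $T_\infty$ is a submersion on it, and the fibers

$$M_y=\{v\in\mathcal B:\ T_\infty(v)=y\}$$

form a $C^k$-foliation of $\mathcal B$ by $m$-dimensional submanifolds. The identity $T_\infty'(v)=T_\infty'(T(v))T'(v)$ shows that $T(M_y)\subset M_y$. By Theorem 2.1, $M_y$ meets the solution manifold orthogonally at $y$. So the conclusions of [3] hold throughout $\mathcal B$.

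**Theorem 3.1:** Let $0$ be a Morse point of $F\in C^{k+1}$, $k\ge1$, with indefinite $A$. There is an open cone $\Omega_1\subset\Omega$ of full measure such that, for every compact $K\subset\Omega_1$, we have $K_r\subset\mathcal B$ for some $r>0$. In particular,

$$\lim_{r\to0}\frac{\operatorname{vol}\{v\in\mathcal B:|v|<r\}}{\operatorname{vol}\{v:|v|<r\}}=1 .$$

In view of Lemma 2.4, the main task is to understand $S_0$ on $N\setminus\{0\}$, where

$$S_0(x)=(I-\lambda(x)A)x,\qquad\lambda(x)=\frac{\langle Ax,x\rangle}{2|Ax|^2}. \tag{3.1}$$

We write $x^{(n)}=S_0^n(x)$ and $\lambda_n=\lambda(x^{(n)})$. The iterates may jump across the cone $H=0$, in which case $\lambda_n$ changes sign. The key fact is that every jump reduces the subsequent step sizes by a fixed factor.

**Lemma 3.2:** Suppose that $\lambda_n\neq0$ and that $\lambda_{n+1},\dots,\lambda_{n+j}$ all have the sign opposite to that of $\lambda_n$. Then $|\lambda_{n+j}|\le|\lambda_n|/8$.

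**Proof:** Replacing $A$ by $-A$ if necessary, we may assume $\lambda:=\lambda_n>0$. Put $\nu_i=-\lambda_{n+i}>0$. If the assertion fails, let $j$ be the first index with $\nu:=\nu_j>\lambda/8$. Then $\nu_i<\nu$ for $i<j$.

With $\pi(a)=\prod_{i=1}^{j-1}(1+\nu_ia)$ we have $x^{(n+j)}=\pi(A)(I-\lambda A)x^{(n)}$. By (3.1),

$$\langle A(I-2\lambda A)x^{(n)},x^{(n)}\rangle=0,\qquad\langle A(I+2\nu A)x^{(n+j)},x^{(n+j)}\rangle=0 .$$

Subtraction gives $\langle Ag(A)x^{(n)},x^{(n)}\rangle=0$, where

$$g(a)=(1+2\nu a)(1-\lambda a)^2\pi(a)^2-(1-2\lambda a).$$

For $a>0$ we have $g(a)\ge\lambda^2a^2>0$.

Now let $a=-b<0$. If $2\nu b\ge1$, then $g(a)\le-(1+2\lambda b)<0$. If $2\nu b<1$, then $0<\pi(a)\le1$. Using $(1+\lambda b)^2\ge4\lambda b$, we find

$$g(a)\le(1-2\nu b)(1+\lambda b)^2-(1+2\lambda b)=\lambda^2b^2-2\nu b(1+\lambda b)^2\le\lambda b^2(\lambda-8\nu)<0 .$$

Thus $ag(a)>0$ for all $a\neq0$, and $Ag(A)$ is positive definite. This contradicts $x^{(n)}\ne0$. ∎

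Let $a_+$ be the smallest positive and $a_-$ the largest negative eigenvalue of $A$, and let $e_\pm$ be corresponding eigenvectors.

**Lemma 3.3:** If $x\in N$ and both $\langle x,e_+\rangle$ and $\langle x,e_-\rangle$ are nonzero, then these components keep their signs under iteration of $S_0$, and $\Psi_0(x)\ne0$.

**Proof:** The number $\lambda(x)$ is a convex combination of the numbers $1/(2a)$, where $a$ runs through the eigenvalues of $A$. Hence

$$\frac1{2a_-}\le\lambda_n\le\frac1{2a_+},\qquad 1-\lambda_na_\pm\ge\frac12 .$$

This proves the first assertion.

Suppose that $x^{(n)}\to0$. Then case (b) of Lemma 2.3, with $\rho=0$ and $u=x^{(n)}/|x^{(n)}|$, never occurs. Therefore $|\lambda_n|>\varepsilon/|A|$ for all $n$.

Split the sequence $(\lambda_n)$ into maximal blocks of constant sign. By Lemma 3.2, every modulus in a block is at most $1/8$ of the last modulus in the preceding block. So there are only finitely many blocks. If eventually $\lambda_n>0$, then the nonzero numbers $|\langle x^{(n)},e_-\rangle|$ eventually increase. If eventually $\lambda_n<0$, the same holds with $e_+$. Both cases contradict $x^{(n)}\to0$. ∎

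**Proof (Theorem 3.1):** Let $\Omega_1$ be the open cone of all $u\in\Omega^*$ with $\operatorname{rank}\Psi_0'(u)\ge p$. Since $T_\infty'(\rho u)=\Psi_\rho'(u)$, Lemma 2.4 and Theorem 2.2 (ii) give $K_r\subset\mathcal B$ for compact $K\subset\Omega_1$ and small $r$. We have to show that $\Omega_1$ has full measure.

Let $e$ be an eigenvector of $A$ whose eigenvalue $a$ has maximal modulus. Then $\lambda(e)=1/(2a)$ and $\lambda'(e)=0$, so $S_0'(e)|_N=I-A/(2a)$ is invertible. Hence the rational map $S_0:\Omega\to N$ and its restriction to $N\setminus\{0\}$ are submersions outside proper algebraic subsets. For both maps, preimages of null sets of $N$ are therefore null sets.

It follows that almost every $u\in\Omega$ has two properties: $S_0(u)$ satisfies the assumption of Lemma 3.3, and $(S_0^n)'(u)$ has range $N$ for all $n\ge1$. For such $u$ the limit $y=\Psi_0(u)$ is nonzero. Near $y$, the map $\Psi_0$ is $C^1$ and fixes the $p$-dimensional manifold $H^{-1}(0)\subset N$ pointwise. So the restriction of $\Psi_0'$ to $N$ has rank at least $p$ near $y$. For large $n$ the identity

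$$\Psi_0'(u)=\Psi_0'(S_0^n(u))\,(S_0^n)'(u)$$

now shows that $u\in\Omega_1$.

The density statement follows by taking compact subsets $K\subset\Omega_1$ of the unit sphere with nearly full surface measure. ∎

**Remark 3.4:** a. Theorem 3.1 does not extend to order $d=3$. For $F(x)=x_1^3+3x_1x_2^2$ the zero set is a line and (2.1) holds. We have $T(1,0)=(2/3,0)$, and the induced map of slopes $x_2/x_1$ has derivative $1/2$ at $0$. So $T_\infty^{-1}(0)$ contains an open cone around the $x_1$-axis.

b. For $p=2$ a regular limit does not imply membership in $\mathcal B$. Take $F(x)=x_1^2-x_2^2+4x_3^2$ and any positive multiple $x$ of $(\sqrt3,1,0)$. The limit is regular by Lemma 3.3. Since $\lambda(x)=1/4$, the range of $T'(x)$ lies in the invariant plane $x_3=0$. This plane is mapped by $T_\infty$ into two lines, so $T_\infty'(x)$ has rank at most one.

## 4. THE FOLIATION AT A SIMPLE BIFURCATION POINT

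For $p=1$ we can describe every fiber. Choose orthonormal coordinates in the plane $N$ with

$$H(x)=ax_1^2-bx_2^2,\qquad a,b>0,$$

and write

$$v=\rho(e_\varphi+\zeta),\qquad\rho=|x|,\quad e_\varphi=(\cos\varphi,\sin\varphi)\in N,\quad\zeta\in N^\perp .$$

Angles are taken modulo $2\pi$ and indices $j$ modulo $4$. Each quadrant $j\pi/2<\varphi<(j+1)\pi/2$ of $N$ contains one open ray $\Gamma_j^0$ of zeros of $H$. By the classical theorem on simple bifurcation (see [2]), the zeros of $F$ near $0$ form two $C^1$-curves through $0$, tangent to the lines $H=0$. We denote by $\Gamma_j$ the open half-branch tangent to $\Gamma_j^0$.

Put

$$\mu_j=2+b/a\quad(j\text{ even}),\qquad\mu_j=2+a/b\quad(j\text{ odd}),\qquad\beta_j=\frac{\ln2}{\ln\mu_j}.$$

Since $\max(a/b,b/a)=\cot^2(\omega/2)$, the number $\beta=\min_j\beta_j$ is the one in (1.3).

**Theorem 4.1:** Let $0$ be a simple bifurcation point of $F\in C^{k+1}(\mathbb R^{m+1},\mathbb R^m)$, $k\ge2$. There are $\theta,r>0$ and continuous functions $\sigma_j(\rho,\zeta)$, defined for $0\le\rho<r$ and $|\zeta|<\theta$, which are $C^k$ for $\rho>0$ and satisfy $\sigma_j(0,0)=j\pi/2$. They divide $D=D(\theta,r)$ into four hypersurfaces and four sectors,

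$$W_j=\{\varphi=\sigma_j(\rho,\zeta)\},\qquad D_j=\{\sigma_j(\rho,\zeta)<\varphi<\sigma_{j+1}(\rho,\zeta)\},$$

with the following properties.

(i) $T(W_j)\subset W_j$. For $v\in W_j$ we have $T_\infty(v)=0$ and $|v_{n+1}|/|v_n|\to1/2$.

(ii) $D_j\subset\mathcal B$ and $T_\infty(D_j)\subset\Gamma_j$. Thus the invariant manifolds $M_y$, $y\in\Gamma_j$, induce a $C^k$-foliation of the whole sector $D_j$.

(iii) Uniformly for $v\in D_j$,

$$|T_\infty(v)|\asymp|v|\,(\varphi-\sigma_j)^{\beta_j}\,(\sigma_{j+1}-\varphi)^{\beta_{j+1}} .$$

(iv) The estimate (2.4) holds with $\alpha=\beta$ on $D\cup\{0\}$, and on $K_{r'}\cup\{0\}$ for each compact $K\subset\Omega$ and small $r'$. At no point of $W_j$ is $T_\infty$ Hölder continuous with an exponent greater than $\beta_j$.

For $m=1$ the variable $\zeta$ is absent and $D$ is a punctured disc. For $m>1$, the sets $K_{r'}$ are mapped into $D$ in one step, by (2.7).

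**Proof:** We blow up the origin in such a way that the four half-axes become saddle points of a $C^k$-map.

*Step 1: The blow-up.* The remainders $R_1=G-z$ and $R_2=f-h$ satisfy

$$|R_i^{(l)}(v)|\le C|v|^{i+1-l}\qquad(0\le l\le k+1,\ 0<|v|\le1).$$

The components of $F_\rho(u)-F_0(u)$ are $\rho^{-i}R_i(\rho u)$. Apply to them at most $k+1$ of the operators $\rho\,\partial_\rho$ and $\partial_u$. The result is a linear combination of entries of $\rho^{l-i}R_i^{(l)}(\rho u)$, $l\le k+1$, with coefficients polynomial in $u$. It is therefore $O(\rho)$ on $U_{4\delta}$.

Now substitute $\rho=t^\ell$ with an even integer $\ell>k$, so that $t\,\partial_t=\ell\rho\,\partial_\rho$. For $t\neq0$, all derivatives of $F_\rho-F_0$ and $F_\rho'-F_0'$ with respect to $(t,u)$ up to order $k$ are $O(|t|^{\ell-k})$. Both functions are thus $C^k$ across $t=0$, and so is $(t,u)\mapsto S_{t^\ell}(u)$.

With $S=S_{t^\ell}(e_\varphi+\zeta)$, the operator $T$ takes the form

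$$(t,\varphi,\zeta)\mapsto(t\Lambda,\ \Phi,\ Z),\qquad\Lambda=|PS|^{1/\ell},\quad\Phi=\arg PS,\quad Z=\frac{(I-P)S}{|PS|}. \tag{4.1}$$

These functions are $C^k$ for small $|t|$ and $|\zeta|$, and $Z(0,\varphi,\zeta)=0$.

The points $(0,j\pi/2,0)$ are fixed under (4.1), and $\Lambda^\ell=1/2$ there. By (3.1),

$$\tan\Phi(0,\varphi,0)=\frac{1+\lambda(e_\varphi)b}{1-\lambda(e_\varphi)a}\,\tan\varphi .$$

We have $\lambda=1/(2a)$ on the first axis and $\lambda=-1/(2b)$ on the second. Hence $\partial_\varphi\Phi=\mu_j$ at the $j$-th fixed point. In the order $(t,\zeta,\varphi)$ the Jacobian there is triangular, with eigenvalues $2^{-1/\ell}$, $0$ (of multiplicity $m-1$) and $\mu_j>2$. Its unstable subspace is the $\varphi$-axis.

We use the stable manifold theorem in the following form [11, Section 5.10]: if a $C^k$-map, not necessarily invertible, has a fixed point at which no eigenvalue has modulus one, then there is a positively invariant embedded $C^k$-disc through this point, tangent to the stable subspace. In our case the disc is locally the graph of a $C^k$-function $\varphi=\sigma_j(t,\zeta)$. Expressed in terms of $\rho=t^\ell$, this is the function in the theorem.

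Put $\xi=\xi_j=\varphi-\sigma_j(t,\zeta)$. Since $\xi=0$ is invariant, near the fixed point (4.1) becomes

$$(t,\xi,\zeta)\mapsto(t\Lambda,\ \xi\,\Xi,\ Z),\qquad\Xi\in C^{k-1},\quad\Xi(0,0,0)=\mu_j. \tag{4.2}$$

Fix $\eta>0$ and $\kappa<1$ such that, for every $j$, we have $2\mu_j\eta<1$ and

$$0<\Lambda\le\kappa,\qquad2\le\Xi\le2\mu_j\qquad\text{for }|t|,|\xi|,|\zeta|\le\eta. \tag{4.3}$$

Below we take first $\theta$ and then $r$ small. In particular, with $\bar t=r^{1/\ell}$, we require $\theta,\bar t\le\eta$, and on $D$ we require $|\sigma_j-j\pi/2|<\eta/4$ and $|Z|\le C\bar t<\theta$. Then $D$ is covered by the inner and outer regions

$$I_j=\{v\in D:|\xi_j|\le\eta\},\qquad O_j=\left\{v\in D:\ \tfrac{j\pi}2+\tfrac\eta4\le\varphi\le\tfrac{(j+1)\pi}2-\tfrac\eta4\right\}\subset D_j .$$

*Step 2: The outer regions.* By Lemma 3.3, $\Psi_0$ maps the $j$-th open quadrant of $N$ into $\Gamma_j^0$. Consider the compact set of points $e_\varphi+\zeta$ with $\varphi$ as in $O_j$ and $|\zeta|\le\theta$. For small $\theta$ it lies in $\Omega^*$, and since it is connected, it is also mapped into $\Gamma_j^0$. Homogeneity gives $\Psi_0'(u)u=\Psi_0(u)\ne0$ on this set. Lemma 2.4 now yields, for small $r$ and $v\in O_j$,

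$$T_\infty(v)\in\Gamma_j,\qquad|T_\infty(v)|\asymp\rho,\qquad|T_\infty'(v)|\le C,\qquad|T_\infty'(v)v|\ge\rho/C. \tag{4.4}$$

Here and below the constants remain valid when $r$ is decreased. In particular, $O_j\subset\mathcal B$.

*Step 3: The passage near a saddle.* Let $v\in I_j$, and denote the coordinates of $v_n$ by $(t_n,\xi_n,\zeta_n)$, with $\rho_n=t_n^\ell$.

If $\xi_0=0$, then $\xi_n=0$ for all $n$ and $(t_n,\zeta_n)\to0$. Hence $\rho_{n+1}/\rho_n\to1/2$ and $|v_n|/\rho_n\to1$. This proves (i).

Let $\xi_0\ne0$. By (4.3) there is a first index $s\geq1$ with $|\xi_s|>\eta$. Moreover $|\xi_s|<1$, and $\xi_s$ has the sign of $\xi_0$. Thus $v_s\in O_j$ if $\xi_0>0$, and $v_s\in O_{j-1}$ if $\xi_0<0$. Summing geometric series and using $|\zeta_{n+1}|\le Ct_n$, we find

$$\sum_{n<s}t_n\le C\bar t,\qquad\sum_{n<s}\left(|\xi_n|+|\zeta_n|\right)\le C. \tag{4.5}$$

In each step the quantity $\rho|\xi|^{\beta_j}$ is multiplied by $\Lambda^\ell\,\Xi^{\beta_j}$. The logarithm of this factor is a $C^1$-function which vanishes at the fixed point, because $\mu_j^{\beta_j}=2$. By (4.5) it follows that $\rho_s|\xi_s|^{\beta_j}\asymp\rho_0|\xi_0|^{\beta_j}$. With (4.4) we obtain

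$$|T_\infty(v)|\asymp\rho_s\asymp\rho_0|\xi_0|^{\beta_j}. \tag{4.6}$$

Together, (4.4) and (4.6) give (iii). We have also shown that $T_\infty(D_j)\subset\Gamma_j$.

*Step 4: Derivatives in the inner regions.* For $\xi\ne0$ we use the coordinates $(\ln t,\ln|\xi|,\zeta)$. Since $\Lambda,\Xi\in C^1$, and since $Z\in C^2$ vanishes at $t=0$, the Jacobian of (4.2) in these coordinates has the block form

$$J=\begin{pmatrix}1+O(t)&O(|\xi|)&O(1)\\ O(t)&1+O(|\xi|)&O(1)\\ O(t)&O(t)&O(t)\end{pmatrix}.$$

Let $B\ge1$ bound the sum of the norms of the two $O(1)$-blocks. Put $\|w\|=|w_1|+|w_2|+B|w_3|$ and $w^*=(1,0,0)$. Then

$$\|J\|\le1+C(t+|\xi|),\qquad\|Jw^*-w^*\|\le Ct .$$

Let $J_n$ be the Jacobian at $v_n$, and set $\Pi_n=J_{s-1}\cdots J_n$, $\Pi_s=I$. By (4.5),

$$\|\Pi_n\|\le C,\qquad\|\Pi_0w^*-w^*\|=\Big\|\sum_{n<s}\Pi_{n+1}(J_nw^*-w^*)\Big\|\le C\bar t. \tag{4.7}$$

Differentiating $v=t^\ell(e_{\xi+\sigma_j(t,\zeta)}+\zeta)$, we see that a coordinate vector $w$ at $v_s$ represents a Euclidean vector of length at most $C\rho_s\|w\|$. The vector $w^*$ represents $\ell v_s+O(\bar t\rho_s)$.

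We now differentiate $T_\infty=T_\infty\circ T^s$ at $v$. By (4.4) and (4.7),

$$t\,\partial_tT_\infty(v)=\ell\,T_\infty'(v_s)v_s+O(\bar t\rho_s),$$

and this is nonzero if $r$ is small. Hence $v\in\mathcal B$, which completes the proof of (ii). The same differentiation, together with (4.6), gives

$$|t\,\partial_tT_\infty|+|\xi\,\partial_\xi T_\infty|+|\partial_\zeta T_\infty|\le C\rho|\xi|^{\beta_j}\qquad\text{on }I_j\setminus W_j. \tag{4.8}$$

*Step 5: The Hölder exponent.* Let $v\neq w$ belong to $D\cup\{0\}$, and put $R=\max(|v|,|w|)$ and $\tau=|v-w|/R$. If $\tau$ exceeds a fixed positive number, the required estimate follows from $|T_\infty(v)|+|T_\infty(w)|\le CR$.

For small $\tau$, the coordinates $\ln t$, $\varphi$, $\zeta$ and $\xi_j$ of the two points differ by $O(\tau)$. If $|\xi_j(v)|\le3\eta/4$ for some $j$, both points lie in $I_j$. Otherwise both lie in the same $O_j$.

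The region $O_j$ is convex in the coordinates $(\ln t,\varphi,\zeta)$, and (4.4) gives $|T_\infty(v)-T_\infty(w)|\le CR\tau$ there. In $I_j$ we pass from $v$ to $w$ by changing first $\xi$ and then $(\ln t,\zeta)$. The map $T_\infty$ is continuous across $\xi=0$ by (4.6), and it vanishes there. Integration of (4.8) therefore yields

$$|T_\infty(v)-T_\infty(w)|\le CR(\tau^{\beta_j}+\tau)\le CR\tau^\beta .$$

This is (2.4) with $\alpha=\beta$. It carries over to $K_{r'}\cup\{0\}$ by (2.6) and (2.7).

Finally, fix $w\in W_j$ and let $v\to w$ with only $\varphi$ varying. By (4.6),

$$|T_\infty(v)-T_\infty(w)|\asymp|w|^{1-\beta_j}|v-w|^{\beta_j},$$

which excludes every exponent greater than $\beta_j$. ∎

The loss of Lipschitz continuity occurs for every $p\ge1$.

**Corollary 4.2:** Let $0$ be a Morse point of $F\in C^2$, and let $a>0>-b$ be eigenvalues of $A$. If (2.4) holds on some $D(\theta,r)$ with an exponent $\alpha\in(0,1]$, then

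$$\alpha\le\frac{\ln2}{\ln\left(2+\max(a/b,\,b/a)\right)}\le\frac{\ln2}{\ln3}.$$

In particular, $T_\infty$ is not Lipschitz on any $D(\theta,r)$.

**Proof:** The inequality (2.4) is invariant under scaling. By Lemma 2.4 it passes to $\Psi_0$ on $N\setminus\{0\}$. By (3.1), a plane spanned by eigenvectors for $a$ and $-b$ is invariant under $S_0$, and on this plane $\Psi_0$ is the Gauss-Newton limit map of $ax_1^2-bx_2^2$. The bound follows from Theorem 4.1 (iv) applied to this function. ∎

**Remark 4.3:** For $p\ge2$ we have not determined the best Hölder exponent. Also, Theorem 3.1 shows only that the fiber of an indefinite Morse point has density zero at that point. Whether it is locally a null set for $p\geq2$ is left open.
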